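# How Lazy Can Online Probe Allocation Be? Tight Update–Regret Trade-offs for Classical and Quantum Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online probe allocation learns, while it runs, how to divide $T$ probes among the $M$ paths of a network. Wang et al. introduced an A-optimal regret for this task and suggested updating the allocation only occasionally, but left the cost of doing so unanalyzed. We determine that cost for unicast loss and bit-flip probes of bounded attenuation. With $k\ge1$ updates, the minimax regret over networks and link parameters is

$$\min\Big\{\big(M^{1/(2^k-1)}/T\big)^{1/3},\ \ T^{-(2^k-1)/(3\cdot2^k-1)}\Big\},$$

for large $T$, up to factors polynomial in $\log T$, the number of links and a condition number. The last two are $O(\log T)$ in our lower bound. When paths are plentiful, the optimal exponents are therefore $1/5,\ 3/11,\ 7/23,\dots$, and about $\log_2\log T$ updates are necessary and sufficient to reach $\tilde O(T^{-1/3})$. We also present two case studies, on classical and on quantum networks. They show that no algorithm improves on $T^{-1/3}$ uniformly in the link parameters, on any identifiable unicast network with at least two links or on the quantum bit-flip star with root-independent multicast. All lower bounds use nearly perfect links whose error rates depend on $T$.

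## I. Introduction

Network tomography infers the error rates of $L$ links from the outcomes of $M$ kinds of end-to-end probes. Its accuracy depends on how the probing budget is divided, and the best division depends on the unknown rates [2]. Wang et al. [1] treat this as an online learning problem. Their algorithm, OPAL, re-estimates the optimal allocation after every probe. They obtain regret $\tilde O(T^{-1/2})$ on a classical star and $\tilde O(T^{-1/3})$ on a quantum star.

Two questions remain. The first concerns uniformity. The analysis in [1] assumes Lipschitz continuity and estimator concentration, and verifies them only for stars. The Lipschitz constants can diverge as links become reliable, which is the normal state of a working network. What can be guaranteed on a general network without a lower bound on the error rates?

The second concerns laziness. Re-estimation is expensive, so [1] proposes OPAL-lazy, which updates once every $B$ probes, and reports that it works well in simulations. How many updates does an algorithm need?

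The two questions are linked. A small error rate can be measured well only along a path whose other links are also reliable. To find such a path, a learner must first locate the larger errors, then the next largest, and so on. We show that this search takes several updates, and we determine how much each one achieves.

### A. Contributions

Throughout, let

$$\Lambda_k:=\min\big\{M^{1/(2^k-1)},\ T^{2/(3\cdot2^k-1)}\big\}.$$

▶ First, we give an algorithm with $k$ updates for any identifiable unicast network whose paths have attenuation at most one (Section III). For large $T$, its regret is $\tilde O\big(k\kappa^3(L^2\Lambda_k/T)^{1/3}\big)$ with high probability (Theorem 1). Here $\kappa$ measures the coefficients of the optimal linear estimator. Neither condition of [1] is assumed, and the optimal allocation need not be unique.

▶ Second, we prove a matching lower bound, which is our main result (Theorem 2). For all $k\ge1$, $M\ge2$ and large $T$, we construct a network with at most $M$ probes on which every algorithm with $k$ updates has worst-case regret $\tilde\Omega\big((\Lambda_k/T)^{1/3}\big)$. The hard instances have $L,\kappa=O(\log T)$. The algorithm may choose its update times from the batches it has already seen.

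▶ Third, we study fixed networks (Sections V and VI). The minimax regret over link parameters is $\tilde\Theta(T^{-1/3})$ on every identifiable unicast network with $L\ge2$, and on the quantum star of [1]. Thus the classical rate of [1] cannot be made uniform by any algorithm, while the exponent in its quantum rate is the best uniform one.

### B. Related Works

He et al. [2] applied optimal experimental design to loss tomography. Wang et al. [1] formulated the regret and the lazy updates studied here. The root-independent quantum probe is due to de Andrade et al. [3].

The closest lower bound is by Carpentier and Munos [4]. For stratified sampling with independent strata, they prove a minimax rate that is $\tilde\Theta(T^{-1/3})$ in our normalization. They use rare Bernoulli events for the lower bound and inflated standard deviations for the upper bound. We borrow both ideas, and Theorems 3 and 4 extend their result to networks. Independent strata do not exhibit the hierarchy of Theorem 2: when $M=L$ is small, one update already gives the exponent $1/3$.

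Fontaine et al. [5] study online A-optimal regression, with constants that depend on the variances. Zhao [6] analyzes two-arm Neyman allocation in several stages under a fixed kurtosis bound, which excludes vanishing error rates. Aznag et al. [7] prove lower bounds for estimating the means of separately sampled groups.

Hierarchies of exponents and $\log\log T$ thresholds are known for the cumulative regret of batched bandits [8], [9], [10]. There they come from the growth of the batch lengths and occur with two arms. Here all exploratory batches can have the same length, and the hierarchy requires many overlapping paths.

Our lower bound reveals one hidden layer per round, a method familiar from parallel optimization [11], [12]. Our confidence intervals adapt the Lewis-weight contraction of Cohen and Peng [13] and its extension to Huber-type losses by Jambulapati et al. [14]. To our knowledge, the trade-off, the hard network and the potential argument giving $M^{1/(2^k-1)}$ are new.

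## II. Modeling and Formulation

### A. Classical and Quantum Unicast Tomography

A *unicast network* has $L$ links and a given set of $M$ probes, each of which is a path. Probe $m$ has link-incidence vector $q_m\in\{0,1\}^L$. The matrix $Q$ with rows $q_m^\top$ has distinct nonzero rows. We assume identifiability, that is, $\operatorname{rank}Q=L$.

Link $\ell$ has an unknown *attenuation* $\theta_\ell$, and probe $m$ has attenuation $x_m=q_m^\top\theta$. Each use of probe $m$ independently reports an error with probability $f(x_m)$, where

$$f(x)=\omega(1-e^{-x}),\qquad\omega\in\{1,\tfrac12\}.$$

The link parameters are $\mu_\ell=1-f(\theta_\ell)$. The two values of $\omega$ give two models.

- For $\omega=1$, this is classical loss tomography, and $\mu_\ell$ is the probability of delivery.
- For $\omega=\frac12$, the links are quantum bit-flip channels, and $\mu_\ell$ is the probability of no flip. A probe sends $|0\rangle$ along its path and measures it in the $Z$ basis.

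All unicast results hold for both models. The parameter set is

$$\Theta=\{\theta\in(0,\infty)^L:\ x_m\le1\text{ for all }m\}.$$

In the loss model, each path thus delivers with probability at least $1/e$, and links may be arbitrarily reliable.

### B. Preliminaries of Optimal Experimental Design

Put $v(x)=e^{x/\omega}-1$, $s(x)=\sqrt{v(x)}$ and $D=\omega\operatorname{diag}(e^{-\theta_\ell})$. An allocation $\phi$ is a probability vector on the probes. Its Fisher information about $\theta$, and its A-optimal criterion for $\mu$, are

$$J=\sum_m\frac{\phi_mq_mq_m^\top}{v(x_m)},\qquad F(\theta;\phi)=\operatorname{tr}(DJ^{-1}D).$$

This is the criterion of [1]. It is infinite when $J$ is singular. Let $F^*(\theta)=\min_\phi F(\theta;\phi)$.

A *reconstruction* is a family $a=(a_m)$ of vectors in $\mathbb R^L$ with $\sum_ma_mq_m^\top=I$. The Gauss–Markov theorem and Cauchy–Schwarz give the standard formulas

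$$F(\theta;\phi)=\min_a\sum_m\frac{v(x_m)\|Da_m\|^2}{\phi_m},\qquad\sqrt{F^*(\theta)}=\min_a\sum_ms(x_m)\|Da_m\|,\tag{1}$$

where norms are Euclidean and $0/0=0$.

The *condition number* $\kappa(\theta)$ is the least value of $\sum_m\|a_m\|$ among minimizers of the second formula. It satisfies $\kappa\ge1$ and $\sqrt{F^*}\le3\kappa$.

A weighted least-squares solution operator is a convex combination of the inverses of the nonsingular $L\times L$ submatrices of $Q$ [15]. Applying this at an optimal allocation gives $\kappa(\theta)\le\chi(Q)$, the largest sum of column norms of such an inverse. So $\kappa$ is bounded on each fixed network. On the classical star, $\chi(Q)\le L^{3/2}$, because these inverses have entries in $\{0,\pm\frac12,\pm1\}$ [1, Lemma 4].

### C. Online Design with Limited Updates

An *algorithm with $k$ updates* knows the network and $T$, and sends its $T$ probes in $k+1$ batches. The length and contents of a batch may depend on private randomness and on the outcomes of earlier batches. OPAL-lazy is such an algorithm with $k\le\lceil T/B\rceil$.

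If $\phi_T$ records the fraction of the $T$ probes of each kind, the regret is

$$R_T=F(\theta;\phi_T)-F^*(\theta).$$

## III. BPA: A Batched Probe Allocation Algorithm

BPA uses $k$ short batches to estimate the standard deviations $s(x_m)$, and then commits to one allocation. For each path it keeps an upper bound $b_m$ on the attenuation and a bound $u_m$ on the normalized squared error. Each short batch mixes a Kiefer–Wolfowitz design with a distribution that favors the least resolved paths.

The parameters are

$$\beta=120\log\big(2T^2(2LT^2+1)^L\big),\quad w=\Big(\frac{\beta L\Lambda_k}{T}\Big)^{1/3},\quad n=\lceil wT\rceil,\quad\eta=\frac{2\beta L}{n}.$$

Let $\Gamma$ consist of the points in the closure of $\Theta$ whose coordinates are multiples of $1/(2LT^2)$.

**Algorithm 1 (BPA).** Start with $b_m=u_m=1$. Always write $y_m=\max\{1,u_m/(40\eta)\}$.

*Exploration phase.* For $j=1,\dots,k$:

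1. Choose a distribution $g$ such that, for all $m$,
$$q_m^\top\Big(\sum_i\frac{g_iq_iq_i^\top}{b_i+\eta}\Big)^{-1}q_m\le L(b_m+\eta).$$
2. Let $\rho$ be the distribution with $\rho_m\propto y_m^{\,2^{j-1}-1}$. Draw $n$ probes independently from $\pi=(g+\rho)/2$.
3. Let $\hat\theta$ maximize the likelihood of this batch over $\Gamma$. Put $\hat x=Q\hat\theta$.
4. Find the positive solution $\tau$ of
$$\tau_m^2=\frac\beta n\,q_m^\top A(\tau)^{-1}q_m,\qquad A(\tau)=\sum_i\frac{\pi_iq_iq_i^\top}{\hat x_i+\tau_i}.$$
5. Set $b_m=\hat x_m+\tau_m$ and $u_m=\tau_m^2/b_m$.

*Commit phase.*

6. Put $\bar s_m=s(\hat x_m)+210w$, and let $\hat D$ be $D$ evaluated at $\hat\theta$. Choose a reconstruction $\hat a$ that minimizes $\sum_m\bar s_m\|\hat Da_m\|$ and has at most $L^2$ nonzero members.
7. Let $\hat\phi$ be the allocation with $\hat\phi_m\propto\bar s_m\|\hat D\hat a_m\|$, and let $T'=T-kn-L^2$. Send probe $m$ exactly $\lceil T'\hat\phi_m\rceil$ times. Spend any remaining budget arbitrarily.

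Step 1 uses the Kiefer–Wolfowitz theorem [16]. It states that a finite spanning set in $\mathbb R^L$ carries a distribution whose second-moment matrix $V$ satisfies $z^\top V^{-1}z\le L$ for every $z$ in the set. Step 4 is justified in Lemma 7.

For Step 6, fix the directions of the vectors in any minimizer. Their lengths solve a linear program with $L^2$ equality constraints, so a basic optimal solution has the required support.

## IV. Analysis

### A. Regret with $k$ Updates

**Theorem 1 (Upper bound).** There is an absolute constant $C$ with the following property. Take any unicast network, $T\ge2$ and $k\ge1$ such that

$$\psi:=k\Big(\frac{L^2\log(LT)\,\Lambda_k}{T}\Big)^{1/3}\le\frac1C.$$

Then for every $\theta\in\Theta$, BPA satisfies $R_T\le C\kappa(\theta)^3\psi$ with probability at least $1-1/T$.

**Theorem 2 (Lower bound).** There are absolute constants $c,T_0>0$ with the following property. For all $T\ge T_0$, $M\ge2$ and $k\ge1$, there is a unicast network with at most $M$ probes and $L=O(\log T)$ links, on which every algorithm with $k$ updates satisfies

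$$\mathbb P_\theta\Big(R_T\ge\frac c{\log T}\Big(\frac{\Lambda_k}T\Big)^{1/3}\Big)\ge\frac14$$

for some $\theta\in\Theta$ with $\kappa(\theta)\le2L$.

**Implications of Theorems 1 and 2.** Consider instances with $L,\kappa=O(\log T)$. The two bounds then agree up to powers of $\log T$. For large $k$, one simply runs BPA with fewer updates, since $\Lambda_k\le2$ once $k\ge1+\log_2\log_2\min\{M,T\}$.

*First*, when $M\ge T^{2/3}$, the minimax regret is $\tilde\Theta(T^{-\alpha_k})$ with $\alpha_k=(2^k-1)/(3\cdot2^k-1)$.

| Updates $k$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Exponent $\alpha_k$ | $1/5$ | $3/11$ | $7/23$ | $15/47$ | $1/3$ |

*Second*, with fewer paths, the price of laziness relative to $T^{-1/3}$ is a factor $M^{1/3}$ for one update, $M^{1/9}$ for two and $M^{1/21}$ for three. Each factor applies until the regret reaches $T^{-\alpha_k}$.

*Third*, regret $\tilde O(T^{-1/3})$ requires $2^k=\Omega(\log\min\{M,T\}/\log\log T)$. If $M$ is at least a fixed positive power of $T$, then $(1+o(1))\log_2\log T$ updates are necessary and sufficient.

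These are worst-case statements. They do not contradict faster rates whose constants depend on a fixed $\theta$, such as those of [1] and [5].

### B. The Hard Network

The network $\mathcal G_N$ is a chain of junctions $0,1,\dots,N$. Hop $i$ joins junctions $i-1$ and $i$ by two *lanes*, labeled 0 and 1. Each lane has its own middle node and four links: an entry $E$, an exit $X$, and two pendant links $P^+,P^-$. One more pendant link $E_0$ is attached to junction 0, so $L=8N+1$.

```
              P+   P-
                \ /
                 o            lane 0
             E /   \ X
       (i-1)  o     o  (i)
             E \   / X
                 o            lane 1
                / \
              P+   P-
```

There are two kinds of probes, all of them simple paths.

- The *local probes* are $\{E_0\}$ and, in every lane, $\{X\}$ and $\{P^+,P^-\}$.
- A *deep probe* of depth $h\in\{1,\dots,N\}$ is given by a word $p\in\{0,1\}^h$ and a sign. It starts at junction 0, crosses lanes $p_1,\dots,p_{h-1}$, enters lane $p_h$, and ends on the pendant link with that sign.

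In total there are $2^{N+2}+4N-3\le2^{N+3}$ probes.

Fix $\delta>0$, put $\delta_i=2^{N-i}\delta$, and assume $\delta_1\le1/4$. A hidden word $z\in\{0,1\}^N$ defines attenuations $\theta^z$ as follows.

- Link $E_0$ has attenuation $1/2$.
- At hop $i$, the entry of the *bad lane* $1-z_i$ has attenuation $\delta_i$.
- All other links have attenuation zero.

The actual instance is $\theta^{z,\epsilon}=\theta^z+\epsilon\mathbf 1$, which lies in $\Theta$ for small $\epsilon>0$.

Call a probe *useful* if it is $\{E_0\}$, or a deep probe with $p=(z_1,\dots,z_{h-1},1-z_h)$. Call every other probe *wasted*.

### C. Proof Overview

For Theorem 1, the Kiefer–Wolfowitz half of each batch reduces every $y_m$ to at most its square root. The other half keeps the potential $\sum_my_m^{2^j-1}$ nearly constant, although its exponent doubles at each batch. These two facts give the two terms in $\Lambda_k$.

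For Theorem 2, a dual certificate shows that a fraction $\phi$ of wasted probes costs regret $\Omega(\phi)$. The pendant links are needed for this: the optimal design must send probes into each bad lane to tell $P^+$ from $P^-$, so merely crossing that lane is strictly inefficient. The certificate also shows that sending too few probes to the last hop costs $\Omega(\sqrt\delta)$.

A good learner must therefore discover $z$ while sending few probes beyond the part it already knows. A guess that is correct for $i$ more hops reduces the noise by a factor $2^i$, but succeeds with probability $2^{-i}$. These effects cancel, which limits the progress of each batch. Complete proofs are in Appendices A and B.

## V. Case Study for Classical Network Tomography

The hierarchy in Theorem 2 needs many paths. Its limiting exponent $1/3$ occurs on every network.

**Theorem 3.** For every unicast network with $L\ge2$, there are constants $c,T_0>0$ such that the following holds. For $T\ge T_0$ and any algorithm, with any number of updates, some $\theta\in\Theta$ has $\mathbb P_\theta(R_T\ge cT^{-1/3})\ge3/8$.

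Conversely, apply Theorem 1 with $k=1$, using $\Lambda_1\le M$ and $\kappa\le\chi(Q)$. On a fixed network this gives regret $O((\log T/T)^{1/3})$ with high probability, uniformly over $\Theta$. In particular, the $\tilde O(T^{-1/2})$ rate for the star in [1] cannot hold with a constant independent of the link parameters. Theorem 3 is proved in Appendix C.

## VI. Case Study for Quantum Network Tomography

Theorems 1–3 cover bit-flip networks with unicast probes. We now turn to the $L$-link star with root-independent multicast [1], [3]. Probe $m\in\{1,\dots,L\}$ returns an independent Bernoulli$(\mu_\ell)$ observation for every link $\ell\ne m$. Hence

$$F(\mu;\phi)=\sum_{\ell=1}^L\frac{\mu_\ell(1-\mu_\ell)}{1-\phi_\ell}.$$

**Theorem 4.** There are absolute constants $c,C>0$ such that the following holds for every $L\ge2$ and all $T$ sufficiently large in terms of $L$.

1. For every algorithm, some $\mu\in(0,1)^L$ has $\mathbb P_\mu(R_T\ge cT^{-1/3})\ge3/8$.
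2. There is an algorithm with one update that, for every $\mu\in(0,1)^L$, has $R_T\le CL(\log(LT)/T)^{1/3}$ with probability at least $1-1/T$.

In [1], the exponent $1/3$ comes from forced sampling of probes whose optimal weight is zero. The obstruction here is different. A single nearly perfect link, with flip probability about $T^{-2/3}$, should be observed about $T^{2/3}$ times. The learner needs about that many observations to find this out. The proof is in Appendix C.

## VII. Conclusion

We determined how the worst-case A-optimal regret of unicast tomography depends on the horizon, the number of paths and the number of updates, up to factors polynomial in $L$, $\kappa$ and $\log T$. A doubly logarithmic number of updates recovers the fully adaptive exponent. Any fixed number loses a power of $T$ on suitable networks of logarithmic size.

Several limitations remain. The powers of $L$ and $\kappa$ are not optimized, and the grid search in BPA is not computationally efficient. The hard network uses a prescribed probe set, so networks that allow every path between monitors may be easier. Finally, as in [1], regret measures the Cramér–Rao criterion of the realized allocation rather than the error of a particular estimator.

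## Appendix A. Detailed Proof of Theorem 1

Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is subadditive over products, and total variation distance is at most $H$. Define

$$d(x,x')=\frac{(x-x')^2}{\max\{x,x'\}},\qquad d(0,0)=0.$$

**Lemma 5.** For $x,x'\in[0,1]$ and $d=d(x,x')$, we have $(x-x')^2\le d\le|x-x'|$ and

$$\frac d{60}\le H^2\big(\mathrm{Ber}(f(x)),\mathrm{Ber}(f(x'))\big)\le3d,\qquad|s(x)-s(x')|\le11\sqrt d.$$

*Proof.* The first claim is immediate. For $p,p'\ge0$, the quantity $(\sqrt p-\sqrt{p'})^2$ lies between $d(p,p')/4$ and $d(p,p')$.

On $[0,1]$ we have $\omega/e\le f'\le\omega$ and $\omega x/2\le f(x)\le\omega x$. So the error outcome contributes between $d/(8e^2)$ and $2d$ to $H^2$. Since $1-f\ge1/e$, the other outcome contributes at most $(e/4)d$.

Finally, $v(x)\ge x/\omega$ and $v'\le e^2/\omega$ give $(s(x)-s(x'))^2\le2e^4d$. ∎

Since $\beta=O(L\log(LT))$, we have $kw=O(\psi)$. Choose $C$ so that $kw\le1/6$. Then $n\le2wT$ and $L^2\le\beta L\le w^3T\le wT$, so

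$$T'\ge(1-3kw)T\ge T/2.$$

Round $\theta$ down to $\theta^\circ\in\Gamma$ and put $x^\circ=Q\theta^\circ$. Then $|x_m-x_m^\circ|\le1/(2T^2)$ for every $m$.

**Lemma 6.** With probability at least $1-1/T$, every exploratory batch satisfies

$$\sum_m\pi_m\,d(x^\circ_m,\hat x_m)\le\beta/n.\tag{2}$$

*Proof.* Suppose first that the data come from $\theta^\circ$, and condition on the earlier batches. Fix $\theta'\in\Gamma$ and put $x'=Q\theta'$. Apply Markov's inequality to the square root of the likelihood ratio. By Lemma 5, the probability that $\theta'$ is at least as likely as $\theta^\circ$ is at most

$$\exp\Big(-\frac n{120}\sum_m\pi_md(x_m^\circ,x'_m)\Big).$$

Hence (2) fails in some batch with probability at most $k|\Gamma|e^{-\beta/120}\le1/(2T)$. Replacing $\theta^\circ$ by $\theta$ changes the law of the run by at most $T/(2T^2)$ in total variation. ∎

Assume (2) from now on.

**Lemma 7 (Confidence intervals).** Step 4 has a unique positive solution. After Step 5, $\sum_m\rho_mu_m\le\eta$ and $d(x_m^\circ,\hat x_m)\le2u_m$ for all $m$. Moreover,

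$$x_m^\circ\le b_m,\qquad u_m\le b_m,\qquad b_m\le2x_m^\circ+4u_m.\tag{3}$$

*Proof.* Let $\Psi(\tau)_m=\big(\frac\beta nq_m^\top A(\tau)^{-1}q_m\big)^{1/2}$. If $\tau\le\lambda\tau'$ coordinatewise with $\lambda\ge1$, then $A(\tau)\succeq A(\tau')/\lambda$, so $\Psi(\tau)\le\sqrt\lambda\,\Psi(\tau')$. Thus $\Psi$ is a contraction in the complete metric $\|\log\tau-\log\tau'\|_\infty$ and has a unique fixed point. This part does not use (2).

Write $A=A(\tau)$ at the fixed point. Then

$$\sum_m\pi_mu_m=\frac\beta n\operatorname{tr}(A^{-1}A)=\frac\eta2,$$

and $\rho\le2\pi$ gives $\sum_m\rho_mu_m\le\eta$.

Let $\Delta=\theta^\circ-\hat\theta$ and $\gamma^2=\frac n\beta\Delta^\top A\Delta$. By Cauchy–Schwarz, $|q_m^\top\Delta|\le\gamma\tau_m$. If $\gamma>1$, then $\max\{x_m^\circ,\hat x_m\}\le\gamma b_m$. The left side of (2) is then at least $\Delta^\top A\Delta/\gamma=\gamma\beta/n$, a contradiction. Therefore $|x_m^\circ-\hat x_m|\le\tau_m$.

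Put $t=|x_m^\circ-\hat x_m|$. Then $d(x_m^\circ,\hat x_m)\le2t^2/(t+\hat x_m)\le2u_m$, because the middle expression increases with $t$.

The first two inequalities in (3) are now immediate. The third follows from

$$b_m\le x_m^\circ+2\tau_m=x_m^\circ+2\sqrt{u_mb_m}\le x_m^\circ+b_m/2+2u_m.\qquad∎$$

The initial values $b_m=u_m=1$ also satisfy (3).

**Lemma 8 (Square-root step).** Let primes denote values after an exploratory batch, and unprimed symbols the values before it. Then $(y_m')^2\le y_m$ for all $m$.

*Proof.* Let $K=\max_mb'_m/(b_m+\eta)$. Then

$$A'\succeq\frac1{2K}\sum_i\frac{g_iq_iq_i^\top}{b_i+\eta}.$$

Steps 1 and 4 therefore give

$$u'_mb'_m=(\tau_m')^2\le K\eta(b_m+\eta)\quad\text{for all }m.$$

At an index attaining $K$, this says $u'_m\le\eta$. At that index, (3) gives $b'_m\le2x_m^\circ+4\eta\le4(b_m+\eta)$. Hence $K\le4$.

For any $m$, (3) gives $b_m\le2x_m^\circ+4u_m\le2b'_m+4u_m$. Thus

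$$u'_mb'_m\le4\eta(2b'_m+4u_m+\eta).$$

If $u'_m\le40\eta$, then $y'_m=1$ and we are done. Otherwise $8\eta b'_m\le u'_mb'_m/2$, and so

$$(u'_m)^2\le u'_mb'_m\le8\eta(4u_m+\eta)\le1288\,\eta^2y_m\le(40\eta)^2y_m.\qquad∎$$

**Lemma 9 (Potential).** After batch $k$, $\max_my_m\le2\Lambda_k$.

*Proof.* Let $y_{m,j}$ be the value after batch $j$. Put $\Phi_j=\sum_my_{m,j}^{2^j-1}$, so that $\Phi_0=M$. With $\rho$ the distribution used in batch $j$, Lemmas 8 and 7 give

$$\Phi_j\le\sum_my_{m,j-1}^{2^{j-1}-1}\,y_{m,j}=\Phi_{j-1}\sum_m\rho_my_{m,j}\le\frac{41}{40}\Phi_{j-1}.$$

Since $k\le2^k-1$, it follows that $y_{m,k}\le\frac{41}{40}M^{1/(2^k-1)}$.

It remains to treat the case $\Lambda_k=T^{2/(3\cdot2^k-1)}$. Here

$$\frac1\eta\le\frac{wT}{\beta L}\le\Lambda_k^{1/3}T^{2/3}=\Lambda_k^{2^k}.$$

So $y_{m,0}\le\Lambda_k^{2^k}$, and $k$ applications of Lemma 8 give $y_{m,k}\le\Lambda_k$. ∎

*Proof of Theorem 1.* Since $\eta\le2w^2/\Lambda_k$, Lemmas 7 and 9 give $d(x_m^\circ,\hat x_m)\le320w^2$. Also $d(x_m,x_m^\circ)\le w^2$. Lemma 5 yields

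$$|x_m-\hat x_m|\le19w,\qquad s(x_m)\le\bar s_m\le s(x_m)+420w.$$

Let $a^*$ attain $\kappa=\kappa(\theta)$. Since $\hat\theta-\theta=\sum_ma_m^*(\hat x_m-x_m)$, we have $\zeta:=\|\hat\theta-\theta\|_\infty\le\min\{1,19\kappa w\}$. Using (1) and then the optimality of $\hat a$,

$$\begin{aligned}F(\theta;\phi_T)&\le\frac T{T'}\sum_m\frac{v(x_m)\|D\hat a_m\|^2}{\hat\phi_m}\le\frac T{T'}e^{2\zeta}\Big(\sum_m\bar s_m\|\hat D\hat a_m\|\Big)^2\\&\le\frac T{T'}e^{2\zeta}\Big(\sum_m\bar s_m\|\hat Da^*_m\|\Big)^2\le(1+6kw)\,e^{4\zeta}\big(\sqrt{F^*}+420\kappa w\big)^2.\end{aligned}$$

Finally, $e^{4\zeta}=1+O(\kappa w)$ and $\sqrt{F^*}\le3\kappa$. Therefore $R_T=O(\kappa^3kw)=O(\kappa^3\psi)$. ∎

## Appendix B. Detailed Proof of Theorem 2

We first bound the regret of a fixed allocation on $\mathcal G_N$. Let $\phi_{\rm waste}$ be its mass on wasted probes, and $\phi_{\rm last}$ its mass on deep probes of depth $N$.

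**Lemma 10.** As $\epsilon\downarrow0$, uniformly in $\phi$ and $z$,

$$F(\theta^{z,\epsilon};\phi)-F^*(\theta^{z,\epsilon})\ge\phi_{\rm waste}/27-o(1).$$

If $\phi_{\rm last}\le\sqrt\delta/12$, the same difference is at least $\sqrt\delta/3-o(1)$. Also, $\kappa(\theta^{z,\epsilon})\le2L$ for all small $\epsilon$.

*Proof.* Unless stated otherwise, $D$ and $x_m$ are evaluated at $\theta^z$.

**Step 1. A reconstruction.** Let $\mathcal B$ consist of the local probes and the deep probes with $p_i=z_i$ for all $i<h$. It has $8N+1=L$ members.

Consider a lane at hop $i$ and an arbitrary parameter vector $\theta$. Let $x^\pm$ be the attenuations of the two deep probes of $\mathcal B$ ending in that lane. Let $x^{\rm loc}$ be that of $\{P^+,P^-\}$, and let $\Pi_i$ be that of the route through lanes $z_1,\dots,z_{i-1}$. Then

$$\theta_{P^\pm}=\tfrac12\big(x^{\rm loc}\pm(x^+-x^-)\big),\qquad\theta_E=\tfrac12(x^++x^--x^{\rm loc})-\Pi_i.$$

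The links $X$ and $E_0$ are probed directly. We have $\Pi_1=0$, and the quantities of lane $z_i$ give

$$\Pi_{i+1}=\tfrac12(x^++x^--x^{\rm loc})+\theta_X.$$

Thus $\mathcal B$ is a basis. Let $a^{\mathcal B}$ be the unique reconstruction supported on it. The absolute coefficients for the links $P^+,P^-,E,X$ of a lane sum to at most $\frac32+\frac32+4+1=8$. Hence

$$\sum_m\|a_m^{\mathcal B}\|\le16N+1<2L.$$

At $\theta^z$, the members of $\mathcal B$ with positive attenuation are exactly the useful probes. The two useful probes at hop $i$ have coefficient vectors $\frac12(1,\pm1,\mp1)$ on the links $(E,P^+,P^-)$ of the bad lane, and zero elsewhere. Put

$$\nu_i=\sqrt{2+e^{-2\delta_i}},\quad\sigma_i=\omega s(\delta_i)\nu_i,\quad\sigma_0=\omega e^{-1/2}s(\tfrac12),\quad S=\sum_{i=0}^N\sigma_i.$$

Formula (1), applied to $a^{\mathcal B}$, gives

$$F^*(\theta^{z,\epsilon})\le S^2+o(1).\tag{4}$$

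For $x\le1/4$ we have $x/\omega\le v(x)\le1.3x/\omega$. So $\sqrt{\delta_i}\le\sigma_i\le2\sqrt{\delta_i}$ for $i\ge1$. Direct evaluation gives $1/3\le\sigma_0\le1/2$. Summing the geometric series gives $1/3\le S\le4$.

**Step 2. A dual certificate.** Define a symmetric block-diagonal matrix $U$. Its diagonal entry at $E_0$ is $s(1/2)$. On the links $(E,P^+,P^-)$ of the bad lane at hop $i$, its block is

$$\frac{s(\delta_i)}{\nu_i}\begin{pmatrix}e^{-\delta_i}&0&0\\0&1&-1\\0&-1&1\end{pmatrix}.$$

All other entries vanish. Then $\operatorname{tr}(DU)=S$. We claim that

$$\|Uq_m\|^2=v(x_m)\ \text{ for useful }m,\qquad\|Uq_m\|^2\le\tfrac23v(x_m)\ \text{ for wasted }m.\tag{5}$$

The claim is clear for $\{E_0\}$. Every other local probe has $Uq_m=0$, and so does a deep probe that meets no bad lane.

Ending in the bad lane at hop $i$ contributes exactly $v(\delta_i)$ to $\|Uq_m\|^2$. This proves (5) for the useful deep probes. Crossing that lane contributes $v(\delta_i)e^{-2\delta_i}/\nu_i^2\le v(\delta_i)/3$.

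Now take a probe that crosses at least one bad lane. Let $V_1$ be the sum of $v(\delta_i)$ over the bad lanes it crosses. Let $V_2=v(\delta_h)$ if it ends in a bad lane, and $V_2=0$ otherwise. Since the $\delta_i$ decrease, $V_2\le V_1$. Since $v$ is superadditive, $v(x_m)\ge V_1+V_2$. Therefore

$$\|Uq_m\|^2\le V_1/3+V_2\le\tfrac23(V_1+V_2)\le\tfrac23v(x_m),$$

which proves (5).

**Step 3. Regret.** Let $D_\epsilon=e^{-\epsilon}D$ and $J_\epsilon$ be the matrices at $\theta^{z,\epsilon}$. We may assume that $J_\epsilon$ is invertible. For any symmetric $W$, expanding $\|D_\epsilon J_\epsilon^{-1/2}-WJ_\epsilon^{1/2}\|_{\rm F}^2\ge0$ gives

$$F(\theta^{z,\epsilon};\phi)\ge2\operatorname{tr}(D_\epsilon W)-\sum_m\phi_m\frac{\|Wq_m\|^2}{v(q_m^\top\theta^{z,\epsilon})}.$$

Each denominator is positive and at least $v(x_m)$.

Take $W=SU$. By (4) and (5), the regret is at least $S^2\phi_{\rm waste}/3-o(1)$. This gives the first claim.

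Next take $W=SU'$, where $U'$ is $U$ with the block at hop $N$ doubled. Then $\operatorname{tr}(DU')=S+\sigma_N$. Only deep probes of depth $N$ are affected, and they satisfy $\|U'q_m\|^2\le4v(x_m)$. The regret is therefore at least

$$2S\sigma_N-3S^2\phi_{\rm last}-o(1)\ge S\big(2\sqrt\delta-12\phi_{\rm last}\big)-o(1).$$

This gives the second claim.

**Step 4. Condition number.** Reconstructions attaining $\kappa(\theta^{z,\epsilon})$ are bounded by $\chi(Q)$. Let $a$ be any limit point of them as $\epsilon\downarrow0$. By (4) and (5),

$$S=\operatorname{tr}(DU)=\sum_m\langle Da_m,Uq_m\rangle\le\sum_m\|Da_m\|\,\|Uq_m\|\le\sum_ms(x_m)\|Da_m\|\le S.$$

Every probe outside $\mathcal B$ crosses a bad lane, so it has $\|Uq_m\|<s(x_m)$. Equality forces $a_m=0$ for these probes, and thus $a=a^{\mathcal B}$. Hence $\kappa(\theta^{z,\epsilon})$ tends to $\sum_m\|a_m^{\mathcal B}\|<2L$. ∎

*Proof of Theorem 2.* If $\Lambda_k<32$, apply Theorem 3 to the network $Q=I_2$, for which $\kappa=2$. The proof of Theorem 3 does not use Theorem 2. So assume $\Lambda_k\ge32$.

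**Step 1. Parameters.** For $0\le j\le k$, set

$$r=\lfloor\log_2(\Lambda_k/16)\rfloor,\quad t_j=r(2^k-2^{k-j}),\quad N=t_k+1,$$

$$\delta=\Big(\frac{2^r}{32kNT}\Big)^{2/3},\qquad n_0=\frac{T\sqrt\delta}{12(k+1)}.$$

The number of probes in $\mathcal G_N$ is at most $16\cdot2^{r(2^k-1)}\le\min\{M,T^{2/3}\}$. In particular, $2^k\le N\le\log_2T$ and $L=O(\log T)$. Also,

$$\delta_1=(32kN)^{-2/3}\big(2^{r(3\cdot2^k-1)}/T^2\big)^{1/3}\le1/4,$$

as the construction requires. Write $\delta_0=2\delta_1$. Since $2t_j-t_{j-1}=r2^k$,

$$\delta_{t_j}^2/\delta_{t_{j-1}}=2^{1-r}\delta\qquad(1\le j\le k).\tag{6}$$

Draw $z$ uniformly, and condition on the algorithm's private randomness. Call batch $j\in\{1,\dots,k+1\}$ *long* if it contains more than $n_0$ deep probes of depth greater than $t_{j-1}$. Stop the run as soon as a long batch or batch $k+1$ has been selected, before its outcomes are seen.

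Let $\mathcal E$ be the event that either no batch is long, or the first long batch contains more than $n_0/2$ wasted probes. It is determined by $z$ and the stopped run.

**Step 2. A truncated experiment.** In the *true experiment*, outcomes come from $\theta^z$. In the *truncated experiment*, the outcomes of batch $j\le k$ come from $\theta^z$ with all attenuations beyond hop $t_j$ set to zero.

In the truncated experiment, everything up to and including the selection of batch $j$ depends on $z$ only through $z_1,\dots,z_{t_{j-1}}$. Conditionally on that history and those bits, the remaining bits are uniform.

Suppose that batch $j$ is the first long batch, and put $i=t_{j-1}+1\le N$. A deep probe of depth at least $i$ can be useful for only one value of $z_i$. So one of the two values of $z_i$ makes more than $n_0/2$ probes of this batch wasted. Hence $\mathcal E$ has probability at least $1/2$ in the truncated experiment.

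**Step 3. The two experiments are close.** Work in the truncated experiment. Condition on $z_1,\dots,z_{t_{j-1}}$ and on a history in which batch $j\le k$ has been selected and the run has not stopped.

Only deep probes of depth greater than $t_j$ have different outcome laws in the two experiments. The batch contains at most $n_0$ of them. Fix one, with word $p$. Its true attenuation $x$ and truncated attenuation $x'$ satisfy $0\le x-x'\le\delta_{t_j}$. Compare $p$ with $z$ on the positions $t_{j-1}+1,\dots,t_j$.

- The first mismatch is at position $i$ with probability $2^{t_{j-1}-i}=\delta_i/\delta_{t_{j-1}}$. In that case $x'\ge\delta_i$, so $d(x,x')\le\delta_{t_j}^2/\delta_i$.
- There is no mismatch with probability $\delta_{t_j}/\delta_{t_{j-1}}$. In that case $d(x,x')\le\delta_{t_j}$.

There are at most $N$ cases. By (6), each contributes at most $2^{1-r}\delta$ to $\mathbb E\,d(x,x')$.

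Given $z$, the outcomes within the batch are independent. By Lemma 5 and subadditivity, the expected $H^2$ between the two laws of the batch is at most

$$3n_0N\,2^{1-r}\delta=\frac1{64k(k+1)}.$$

By Jensen's inequality, their expected total variation distance is at most $1/(8k)$.

Now couple the experiments with the same $z$, using a maximal coupling in each batch while the histories agree. The first disagreement occurs in batch $j$ with probability at most $1/(8k)$. So the stopped runs differ with probability at most $1/8$, and $\mathcal E$ has probability at least $3/8$ in the true experiment.

**Step 4. Conclusion.** Average over the private randomness, and choose $z$ with $\mathbb P_{\theta^z}(\mathcal E)\ge3/8$. Passing to $\theta^{z,\epsilon}$ changes this probability by at most $TL\epsilon$. It is therefore at least $1/4$ for small $\epsilon$.

On $\mathcal E$ there are two possibilities. If no batch is long, then $\phi_{\rm last}\le(k+1)n_0/T=\sqrt\delta/12$, because $N>t_{j-1}$ for every $j$. Otherwise $\phi_{\rm waste}>n_0/(2T)$.

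For small $\epsilon$, Lemma 10 gives $\kappa\le2L$ and, in both cases,

$$R_T\ge\frac{n_0}{60T}=\frac1{720(k+1)}\Big(\frac{2^r}{32kNT}\Big)^{1/3}.$$

Since $2^r\ge\Lambda_k/32$ and $2^k\le N\le\log_2T$, this is at least $c(\Lambda_k/T)^{1/3}/\log T$. ∎

## Appendix C. Detailed Proofs of Theorems 3 and 4

Both lower bounds follow from a two-point form of the rare-event argument in [4].

**Lemma 11.** Consider instances indexed by $x\in(0,1/4]$ and a set $\mathcal M_0$ of probes. Write $\phi_0$ for the mass of an allocation on $\mathcal M_0$. Suppose that constants $c_1,C_1>0$ satisfy the following.

(i) Under $x$, every allocation has regret at least $c_1\big(\phi_0+\frac x{\phi_0+x}\big)-C_1\sqrt x$.

(ii) For $x'<x$, the outcome of one probe has $\mathrm{KL}(P_{x'}\|P_x)\le C_1x$ if the probe is in $\mathcal M_0$, and at most $C_1x^2$ otherwise.

Then there are $c,T_0>0$, depending only on $c_1$ and $C_1$, such that for $T\ge T_0$ every algorithm has $\mathbb P_x(R_T\ge cT^{-1/3})\ge3/8$ for some $x$.

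*Proof.* Put $\alpha=c_1/(4C_1)$, $x=(4c_1T)^{-2/3}$ and $x'=T^{-2}$. Let $\mathcal A$ be the event that the final allocation has $\phi_0\le\alpha\sqrt x$.

Stop the run when it selects a probe that takes its count in $\mathcal M_0$ above $\alpha\sqrt x\,T$, before that outcome is seen. The stopped run determines $\mathcal A$. By the chain rule, its KL divergence is at most

$$C_1\alpha x^{3/2}T+C_1x^2T\le1/8$$

for large $T$. Pinsker's inequality gives $\mathbb P_x(\mathcal A)+\mathbb P_{x'}(\mathcal A^c)\ge3/4$. One of these probabilities is thus at least $3/8$.

For large $T$ we have $x\le\alpha\sqrt x$. On $\mathcal A$, the regret under $x$ is at least $c_1\sqrt x/(2\alpha)-C_1\sqrt x=C_1\sqrt x$. On $\mathcal A^c$, the regret under $x'$ is at least $c_1\alpha\sqrt x-C_1/T$. Both are $\Omega(T^{-1/3})$. ∎

*Proof of Theorem 3.* Constants in this proof may depend on the network. Choose a probe whose link set is minimal under inclusion, label it 0, and put $\mathcal M_0=\{0\}$. Let $\theta^x$ spread attenuation $x$ evenly over its links and give every other link attenuation $1/(2L)$.

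Each other probe contains a link outside probe 0. Its attenuation therefore lies in $[1/(2L),1]$ and changes by at most $x$ between $\theta^{x'}$ and $\theta^x$. Condition (ii) follows from

$$\mathrm{KL}\big(\mathrm{Ber}(p')\|\mathrm{Ber}(p)\big)\le\frac{(p-p')^2}{p(1-p)}.$$

For condition (i), let $D_0$ and $v_m^0$ be the values of $D$ and $v(x_m)$ at $x=0$. Define

$$G(\phi)=\inf_a\sum_{m\ne0}\frac{v_m^0\|D_0a_m\|^2}{\phi_m},\qquad\sqrt{G^*}=\min_a\sum_{m\ne0}\sqrt{v_m^0}\,\|D_0a_m\|,$$

where $a$ ranges over reconstructions. We have $G^*>0$, since $a_0q_0^\top=I$ is impossible for $L\ge2$. Cauchy–Schwarz gives $G(\phi)\ge G^*/(1-\phi_0)\ge G^*(1+\phi_0)$. Substituting the minimizer for $G^*$ in (1) gives $F^*(\theta^x)\le G^*+O(\sqrt x)$.

We may assume $F(\theta^x;\phi)<\infty$. Put

$$\Sigma=\Big(\frac{\phi_0q_0q_0^\top}{v(x)}+\sum_{m\ne0}\frac{\phi_mq_mq_m^\top}{v_m^0}\Big)^{-1}.$$

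Since $v(x_m)\ge v_m^0$ and $D\succeq e^{-x}D_0$, we have $F(\theta^x;\phi)\ge e^{-2x}\operatorname{tr}(D_0\Sigma D_0)$.

By Gauss–Markov, $\operatorname{tr}\big(D_0(\Sigma^{-1}+tq_0q_0^\top)^{-1}D_0\big)\ge G(\phi)$ for every $t>0$. Letting $t\to\infty$ in the Sherman–Morrison formula, and then using Cauchy–Schwarz twice, gives

$$\operatorname{tr}(D_0\Sigma D_0)-G(\phi)\ge\frac{\|D_0\Sigma q_0\|^2}{q_0^\top\Sigma q_0}\ge\frac{q_0^\top\Sigma q_0}{\|D_0^{-1}q_0\|^2}\ge\frac{\|q_0\|^4}{\|D_0^{-1}q_0\|^2\,q_0^\top\Sigma^{-1}q_0}.$$

Since $q_0^\top\Sigma^{-1}q_0\le\|q_0\|^4(\phi_0/x+2L)$, the right side is at least $c'x/(\phi_0+x)$ for some $c'>0$. Therefore

$$F(\theta^x;\phi)-F^*(\theta^x)\ge G^*\phi_0+\frac{c'x}{\phi_0+x}-O(\sqrt x).$$

This is condition (i), and Lemma 11 applies. ∎

*Proof of Theorem 4.* **Lower bound.** Take $\mu_1=1-x$ and $\mu_\ell=1/2$ for $\ell\ge2$. Let $\mathcal M_0=\{2,\dots,L\}$, so that $\phi_0=1-\phi_1$. Then

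$$F(\mu;\phi)\ge\frac x{2\phi_0}+\frac{L-1+\phi_0}4.$$

The allocation $(1-\sqrt x,\sqrt x,0,\dots,0)$ shows that $F^*\le(L-1)/4+2\sqrt x$.

The outcome of probe 1 does not depend on $x$. For each other probe, the divergence in (ii) is at most $x/(1-x)\le2x$. Lemma 11 applies with $c_1=1/4$ and $C_1=2$.

**Upper bound.** Here put $w=(\log(LT)/T)^{1/3}$, $n=\lceil wT\rceil$ and $\sigma_\ell^2=\mu_\ell(1-\mu_\ell)$. In the first batch, send each of probes 1 and 2 exactly $n$ times. Every link is then observed at least $n$ times.

For $n\ge2$ i.i.d. samples in $[0,1]$, the sample standard deviation is within $\sqrt{2\log(2/p)/(n-1)}$ of the true one with probability at least $1-p$ [17, Theorem 10]. Add this radius, with $p=1/(LT)$, to each sample standard deviation. With probability at least $1-1/T$, the resulting values satisfy $\sigma_\ell\le\bar\sigma_\ell\le\sigma_\ell+C'w$ for all $\ell$, where $C'$ is absolute.

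Let $\hat\phi$ minimize $\sum_\ell\bar\sigma_\ell^2/(1-\phi_\ell)$, and put $T'=T-2n-L$. In the second batch, send probe $m$ at least $\lceil T'\hat\phi_m\rceil$ times. Link $\ell$ is then observed at least $T'(1-\hat\phi_\ell)$ times.

Compare $\hat\phi$ with $\phi'=(1-w)\phi^*+w(\frac12,\frac12,0,\dots,0)$, where $\phi^*$ is optimal for $\mu$. We have $1-\phi'_\ell\ge(1-w)(1-\phi^*_\ell)+w/2$, so Cauchy–Schwarz gives

$$\frac{\bar\sigma_\ell^2}{1-\phi'_\ell}\le\frac{\sigma_\ell^2}{(1-w)(1-\phi_\ell^*)}+2C'^2w.$$

Hence

$$F(\mu;\phi_T)\le\frac T{T'}\Big(\frac{F^*}{1-w}+2C'^2Lw\Big).$$

The uniform allocation shows that $F^*\le L/2$, and $T/T'=1+O(w)$ for large $T$. Therefore $R_T=O(Lw)$. ∎
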